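\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\om}{\overline{m}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\ow}{\overline{w}}
\newcommand{\hf}{\widehat{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
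\DeclareMathOperator{\Cal}{Cal}

\title{Approachability under Partial Monitoring:\\ Optimal Rates for All Convex Sets, and the Price of Opportunism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies Blackwell approachability under partial monitoring: a learner steers an average of vector payoffs towards a convex target set, but observes only random signals. Approachable sets were characterized by \citet{P11a}. The optimal worst-case rates, $T^{-1/3}$ in general and $T^{-1/2}$ when signals do not depend on the learner's action, were obtained by \citet{KP17} for polytopes. For other convex sets, the known exponents deteriorate with the size of the game. We show that these two rates hold for every approachable closed convex set, without logarithmic factors and with constants that do not depend on the set. The strategy responds to forecasts that are calibrated against a small class of tests, given by dual solutions of linear programs. It is also opportunistic: when the opponent stays in an unknown convex set of mixed actions, it approaches a smaller target. For Lipschitz responses and polytopal restrictions, it does so at the same rates up to a logarithm. Finally, we prove that no exponent independent of the size of the game can hold uniformly over all convex restrictions. This separates partial monitoring from full monitoring, where such exponents were recently obtained.
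\end{abstract}

\section{Introduction}

Approachability \citep{B56} is a general model of online learning with several objectives. A learner and an opponent repeatedly play a game with vector payoffs, and the learner wants the average payoff to converge to a closed convex set $\cC$. When the learner observes the opponent's actions, every approachable set can be approached at the rate $T^{-1/2}$, whatever its shape.

In problems such as dynamic pricing or label-efficient prediction, the learner observes neither these actions nor its own payoffs. It only receives a signal. This is called \emph{partial monitoring}. In this setting, the known rates depend on the shape of $\cC$: they are optimal for polytopes and much slower for curved sets, which arise as soon as an objective is a Euclidean norm or a smooth convex cost. Whether curved sets are really harder to approach has, to the best of our knowledge, remained open.

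We show that they are not. We then ask whether the learner can take advantage of an opponent who uses only some of its mixed actions, although the signals may never reveal which ones. It can, but here the shape of the restriction does affect the rate.

\subsection{Related Works}

\paragraph{Approachability under partial monitoring.}
\citet{R99} identified the achievable notion of regret under partial monitoring, and \citet{LMS08} and \citet{P11b} gave rates for it. \citet{P11a} characterized the approachable convex sets. His strategy is calibrated on a fine grid, so its exponent vanishes as the game grows. \citet{MPS14} obtained the rate $T^{-1/5}$ for polytopes, and for games with a piecewise-linear structure. They treat other convex sets through polytopal approximations. \citet{KP17} obtained the rates $T^{-1/3}$ and $T^{-1/2}$ for polytopes. The last two works split the learner's mixed actions into finitely many pieces on which worst-case payoffs are linear. Example~\ref{ex:curved} shows why this is not possible for general sets.

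\paragraph{Opportunistic approachability.}
\citet{BMS14} showed, under full monitoring, that responding to calibrated forecasts adapts to any unknown convex restriction on the opponent. \citet{PS25} showed that closures must be taken in the definition of the resulting targets, and we follow their convention. \citet{MMOSZ26} dispensed with calibration and obtained the rates $T^{-1/4}$ and $T^{-1/3}$, uniformly over restrictions and in every dimension. Their learner observes the point played by the opponent. We know of no earlier treatment of general signals.

\paragraph{Calibration against a class of tests.}
Approachability by responding to calibrated forecasts is due to \citet{P09}. Forecasts that pass only a prescribed class of tests appear in \citet{VTS05}, \citet{FH21} and \citet{NRRX23}. We aggregate tests by algorithmic chaining \citep{CGGG17}. Our lower bound uses a tree, as do the lower bounds on swap regret of \citet{DDFG24} and \citet{PR24}, and nearly orthogonal vectors, as in \citet{DFGSZ24}. Those bounds let the dimension grow with the horizon, whereas ours holds in a fixed game for all horizons.

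\subsection{Contributions and Outline}

\paragraph{(i) Optimal rates for all convex target sets.}
Theorem~\ref{th:main} shows that every approachable closed convex set is approachable at the rate $T^{-1/3}$, and at the rate $T^{-1/2}$ for action-independent signals. The new step is a reduction to calibration against one test per direction of the payoff space, with tests that are Lipschitz in the direction.

\paragraph{(ii) Opportunism and its price.}
Theorem~\ref{th:opp} and Corollary~\ref{cor:opp} show that the same strategy adapts to every convex restriction. Theorem~\ref{th:lower} shows that, in the worst game with $J$ outcomes, the best exponent valid for all restrictions is $O(J^{-1/4}\ln J)$.

\medskip
Section~\ref{sec:setting} describes the setting. Sections~\ref{sec:first} and~\ref{sec:second} present the two contributions. The longer proofs are in the appendices.

\paragraph{Notation.}
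We write $[n]=\{1,\dots,n\}$, and $\Delta(S)$ for the distributions on a finite set $S$. The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean, while $\dist_1$ is the $\ell_1$ distance. The closed unit ball of $\R^d$ is $U$. The support function of a non-empty closed convex set $\cC$ is $\sigma_\cC(u)=\sup_{y\in\cC}\ip{u}{y}$, so that
\begin{equation}\label{eq:dist}
\dist(y,\cC)=\sup_{u\in U}\bigl\{\ip{u}{y}-\sigma_\cC(u)\bigr\}.
\end{equation}

\section{Setting: Approachability under Partial Monitoring}\label{sec:setting}

A game consists of a set $\cA$ of $K$ actions, a set $\cB$ of $J$ outcomes, a finite set $\cS$ of signals, a payoff function $m:\cA\times\cB\to U$, and a signaling function $H:\cA\times\cB\to\Delta(\cS)$. Both functions are known to the learner and are extended bilinearly.

At round $t$, the opponent picks $q_t\in\Delta(\cB)$ based on everything that happened before. The learner picks an action $a_t$, possibly at random, and an outcome $b_t\sim q_t$ is drawn independently of this choice. The learner observes only a signal $s_t\sim H(a_t,b_t)$. It wants
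\[
\om_T=\frac1T\sum_{t=1}^T m(a_t,b_t)
\]
to converge to a closed convex set $\cC\subseteq\R^d$. Signals are \emph{action-independent} if $H(a,b)$ does not depend on $a$. We set
\[
\rho_T=T^{-1/2}\ \text{ for action-independent signals},\qquad \rho_T=T^{-1/3}\ \text{ otherwise}.
\]

\paragraph{Flags and responses.}
The \emph{flag} of an outcome $b$ is $f_b=(H(a,b))_{a\in\cA}\in\R^{\cA\times\cS}$. Let $F$ be the matrix with columns $f_b$, and let $\cF=F\Delta(\cB)$ be the polytope of flags. Flags have non-negative coordinates and norm at most $\sqrt K$. Mixed actions with the same flag cannot be told apart. \citet{P11a} proved that $\cC$ is approachable if and only if there is a \emph{response function} $p^\star:\cF\to\Delta(\cA)$ such that
\begin{equation}\label{eq:response}
m\bigl(p^\star(Fq),q\bigr)\in\cC\qquad\text{for all }q\in\Delta(\cB).
\end{equation}
We fix such a function. We assume no regularity of it unless we say so.

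\begin{example}[why curved sets are different]\label{ex:curved}
Let $\cA=\{1,2\}$ and $\cB=\{-1,1\}$, with a constant signal. Let $m(a,b)=b\,e_a$, where $(e_1,e_2)$ is the standard basis of $\R^2$. The worst payoff of $p\in\Delta(\cA)$ in direction $u$ is $|\ip{u}{p}|$. A polytope involves finitely many directions, so $\Delta(\cA)$ splits into finitely many pieces on which all these functions are linear. A disk involves all directions, and every interior point $p$ is a kink for one of them.
\end{example}

\section{First Contribution: Optimal Rates for All Convex Target Sets}\label{sec:first}

The strategy forecasts the flag by some $z_t\in\cF$ and plays $p^\star(z_t)$, up to exploration. We first identify the forecast errors that matter, and then show how to control them.

\subsection{Linear Certificates for Hidden Payoffs}

For $c\in\R^\cB$ and $z\in\cF$, let
\[
V(c,z)=\max\bigl\{\ip{c}{q}: q\in\Delta(\cB),\ Fq=z\bigr\}.
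\]
Let $E$ be the linear span of the flags. A \emph{basis} is a set $\beta\subseteq\cB$ such that $(f_b)_{b\in\beta}$ is a basis of $E$. Let $\omega_\beta(c)$ be the unique $\omega\in E$ with $\ip{\omega}{f_b}=c_b$ for all $b\in\beta$, and let
\[
\kappa=\max_{\beta}\ \max_{\|c\|_\infty\le1}\|\omega_\beta(c)\|.
\]
This constant depends only on $H$. Since $\|f_b\|\le\sqrt K$, we have $\kappa\ge1/\sqrt K$.

\begin{lemma}\label{lm:cert}
There is a map $W:\cF\times\R^\cB\to E$ such that, for all $z\in\cF$, $c,c'\in\R^\cB$ and $q\in\Delta(\cB)$,
\begin{gather*}
W(z,0)=0,\qquad \|W(z,c)-W(z,c')\|\le\kappa\|c-c'\|_\infty,\\
\ip{c}{q}\le V(c,z)+\ip{W(z,c)}{Fq-z}.
\end{gather*}
\end{lemma}

The proof is in Appendix~\ref{app:cert}. For $u\in U$, let $c(u,z)$ be the vector with coordinates $\ip{u}{m(p^\star(z),b)}$, $b\in\cB$, and define
\[
w_u(z)=W\bigl(z,c(u,z)\bigr)/\kappa .
\]
Then $w_0=0$ and $\|w_u(z)-w_{u'}(z)\|\le\|u-u'\|$. Condition~\eqref{eq:response} gives $V(c(u,z),z)\le\sigma_\cC(u)$. Therefore, for all $u$, $z$ and $q$,
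\begin{equation}\label{eq:key}
\ip{u}{m(p^\star(z),q)}\le\sigma_\cC(u)+\kappa\,\ip{w_u(z)}{Fq-z}.
\end{equation}
The left-hand side is hidden from the learner. The right-hand side is affine in the flag $Fq$, so it can be estimated without bias.

\subsection{Calibration against a Small Class of Tests}

A \emph{test} is a function $w:\cF\to\R^{\cA\times\cS}$ with $\|w(z)\|\le1$ for all $z$. Its calibration error is
\[
\Cal_T(w)=\frac1T\sum_{t=1}^T\ip{w(z_t)}{Fq_t-z_t}.
\]
Our class $\cW$ consists of the tests $w_u$, $u\in U$, and of a sequence of further tests $w^{(1)},w^{(2)},\dots$ This sequence is arbitrary in the present section and is specified in Section~\ref{sec:second}. We define the complexities
\[
\chi(w_u)=d\qquad\text{and}\qquad\chi\bigl(w^{(i)}\bigr)=1+\ln i .
\]
The next lemma, proved in Appendix~\ref{app:agg}, reduces the class to one test per round.

\begin{lemma}\label{lm:agg}
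There is a deterministic aggregation rule that computes a test $\ow_t$ from $(z_s,\xi_s)_{s<t}$ and has the following property. For all sequences $z_t\in\cF$ and $\xi_t\in\R^{\cA\times\cS}$, all $T\ge1$ and all $w\in\cW$,
\[
\sum_{t=1}^T\ip{w(z_t)}{\xi_t}\le\sum_{t=1}^T\ip{\ow_t(z_t)}{\xi_t}+24\Bigl(\chi(w)\sum_{t=1}^T\|\xi_t\|^2\Bigr)^{1/2}.
\]
\end{lemma}

A single test can always be passed in expectation. This is the outgoing minimax theorem of \citet{FH21}. The proof below is the reduction to regret minimization used for expected variational inequalities \citep{Z25}.

\begin{lemma}\label{lm:hedge}
For every test $w$ and every $\varepsilon>0$, there is a finitely supported distribution $\nu$ on $\cF$ such that $\E_{z\sim\nu}\ip{w(z)}{f-z}\le\varepsilon$ for all $f\in\cF$.
\end{lemma}

\begin{proof}
Fix $y_1\in\cF$ and let $y_{i+1}$ be the projection of $y_i+\varepsilon w(y_i)$ onto $\cF$. For $f\in\cF$,
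\[
\|y_{i+1}-f\|^2\le\|y_i-f\|^2-2\varepsilon\ip{w(y_i)}{f-y_i}+\varepsilon^2.
\]
Sum over $i\le n$ and use $\|y_1-f\|^2\le2K$. For $\nu$ uniform on $y_1,\dots,y_n$, the expectation is at most $K/(n\varepsilon)+\varepsilon/2$. It suffices to take $n\ge2K/\varepsilon^2$.
\end{proof}

\subsection{The Certificate Calibration Strategy [CCS]}

Let $\gamma_t=0$ for action-independent signals and $\gamma_t=t^{-1/3}$ otherwise.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Strategy CCS.} At each round $t\ge1$:
\begin{enumerate}
\item Get the test $\ow_t$ from the rule of Lemma~\ref{lm:agg}.
\item Draw $z_t$ from the distribution given by Lemma~\ref{lm:hedge} for $\ow_t$ and $\varepsilon=t^{-2}$.
\item Draw $a_t$ from $p_t=(1-\gamma_t)\,p^\star(z_t)+\gamma_t\,\mathrm{Unif}(\cA)$ and observe $s_t$.
\item Estimate the flag by
\[
\hf_t(a,s)=\begin{cases}\mathbf{1}_{s=s_t}&\text{for action-independent signals},\\ \mathbf{1}_{a=a_t,\,s=s_t}/p_t(a_t)&\text{otherwise}.\end{cases}
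\]
\item Feed the rule with $z_t$ and $\xi_t=\hf_t-z_t$.
\end{enumerate}
\end{minipage}}
\end{center}

The strategy does not know the horizon, and it accesses $\cC$ only through $p^\star$. At each round its history takes finitely many values, so $p^\star$ need not even be measurable. Let
\[
\tm_T=\frac1T\sum_{t=1}^T m\bigl(p^\star(z_t),q_t\bigr).
\]

\begin{proposition}\label{prop:cal}
Fix an opponent, $T\ge1$ and $\delta\in(0,1)$, and let $\ell=\ln(6/\delta)$. With probability at least $1-\delta$, CCS satisfies
\[
\|\om_T-\tm_T\|\le3\bigl(1+\sqrt\ell\bigr)\rho_T
\qquad\text{and}\qquad
\Cal_T(w)\le K\bigl(120\sqrt{\chi(w)}+6\sqrt\ell\bigr)\rho_T\quad\text{for all }w\in\cW .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cal}.

\begin{theorem}[first main result]\label{th:main}
Let $\cC$ be any approachable closed convex set. For every opponent, every $T\ge1$ and every $\delta\in(0,1)$, CCS ensures with probability at least $1-\delta$ that
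\[
\dist(\om_T,\cC)\le\kappa K\Bigl(123\sqrt d+9\sqrt{\ln(6/\delta)}\Bigr)\rho_T .
\]
In particular, $\E\dist(\om_T,\cC)=O(\kappa K\sqrt d\,\rho_T)$, with a universal constant.
\end{theorem}

\begin{proof}
Average~\eqref{eq:key} over the pairs $(z_t,q_t)$ and use~\eqref{eq:dist}. This gives
\[
\dist(\tm_T,\cC)\le\kappa\sup_{u\in U}\Cal_T(w_u).
\]
Apply Proposition~\ref{prop:cal} and use $\kappa K\ge1$. The bound in expectation follows by integrating the tail.
\end{proof}

\paragraph{Optimality.}
Minimizing regret amounts to approaching an orthant. The label-efficient game of \citet{CLS06}, with three actions and two outcomes, has minimax expected average regret of order $T^{-1/3}$. Prediction with two experts under full monitoring has minimax expected average regret of order $T^{-1/2}$ \citep{CL06}. Hence neither value of $\rho_T$ can be improved in the worst case over games.

\section{Second Contribution: Opportunism and Its Price}\label{sec:second}

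We now consider opponents whose mixed actions stay close to a non-empty convex set $Q\subseteq\Delta(\cB)$. The learner does not know $Q$. In general it cannot learn $Q$ either, as it only sees flags.

\subsection{Target Sets Associated with a Restriction}

\begin{definition}
For $\eta\ge0$, let
\[
\cC_Q^\eta=\cl\conv\bigl\{m(p^\star(z),q): q\in Q,\ z\in\cF,\ \|z-Fq\|\le\eta\bigr\},
\qquad\text{and}\qquad
\cC_Q=\bigcap_{\eta>0}\cC_Q^\eta .
\]
\end{definition}

By~\eqref{eq:key}, every point of $\cC_Q^\eta$ is within $\kappa\eta$ of $\cC$, so that $\cC_Q\subseteq\cC$. Under full monitoring, $\cC_Q$ is the target of \citet{BMS14}, with the closures added by \citet{PS25}. If $p^\star$ is continuous, then uniform continuity gives
\[
\cC_Q=\cC_Q^0=\cl\conv\bigl\{m(p^\star(Fq),q):q\in Q\bigr\}.
\]
We call $p^\star$ \emph{$\lambda$-Lipschitz} if $\|p^\star(z)-p^\star(z')\|_1\le\lambda\|z-z'\|$ for all $z,z'$.

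\subsection{Guarantees for All Restrictions at Once}

For a polytope $P\subseteq\Delta(\cB)$, a direction $u\in U$ and an integer $\lambda\ge1$, define a test by
\begin{equation}\label{eq:opptest}
w_{P,u,\lambda}(z)\in\operatorname*{arg\,min}_{\|v\|\le1}\ \max_{q\in P}\Bigl\{\ip{u}{m(p^\star(z),q)}-\lambda\ip{v}{Fq-z}\Bigr\}.
\end{equation}
The sequence $(w^{(i)})$ lists these tests for all triples with rational data. A triple in which $P$ is the convex hull of $N$ points, and all coordinates have denominator $n$, is described by $NJ+d+3$ integers of absolute value at most $\lambda Nn$. We order the descriptions by their written length. The index of the test then satisfies
\begin{equation}\label{eq:index}
1+\ln i\le c_0\,(NJ+d)\ln(2\lambda Nn)
\end{equation}
for a universal constant $c_0$. From now on, CCS uses this sequence. Theorem~\ref{th:main} continues to hold.

\begin{theorem}[second main result]\label{th:opp}
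There is a universal constant $c_1$ with the following property. Fix an opponent, $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all integers $\lambda,N\ge1$ and all polytopes $Q\subseteq\Delta(\cB)$ with at most $N$ vertices,
\[
\dist\bigl(\om_T,\cC_Q^{2/\lambda}\bigr)\le c_1\lambda K\left(\rho_T\sqrt{(NJ+d)\ln(2\lambda NT)+\ln(6/\delta)}+\frac1T\sum_{t=1}^T\dist_1(q_t,Q)\right).
\]
For those $\lambda$ such that $p^\star$ is $\lambda$-Lipschitz, the same bound holds for $\dist(\om_T,\cC_Q)$.
\end{theorem}

\begin{corollary}\label{cor:opp}
Let $Q\subseteq\Delta(\cB)$ be any non-empty convex set.
\begin{enumerate}
\item[(a)] If $\frac1T\sum_{t\le T}\dist_1(q_t,Q)\to0$ almost surely, then $\dist(\om_T,\cC_Q)\to0$ almost surely.
\item[(b)] If $p^\star$ is Lipschitz and $q_t\in Q$ for all $t$, then
\[
\E\dist(\om_T,\cC_Q)=O\Bigl(\rho_T^{2/(J+2)}\sqrt{\ln(2T)}\Bigr),
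\]
with a constant that does not depend on $Q$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:opp}.

\subsection{The Uniform Exponent Must Depend on the Size of the Game}

The exponent in Corollary~\ref{cor:opp}(b) is of order $1/J$. In view of Theorem~\ref{th:main} and of \citet{MMOSZ26}, one may hope to replace it by a constant. This is impossible.

\begin{theorem}[third main result]\label{th:lower}
For every integer $h\ge2$, there is a game with $24h^4+2$ actions, $48h^4+6$ outcomes, scalar payoffs and action-independent signals, together with a Lipschitz response function and a constant $c_h>0$, such that the following holds. For every strategy and every $T\ge1$, there is a deterministic sequence $q_1,\dots,q_T$ whose convex hull $Q$ satisfies
\[
\E\dist(\om_T,\cC_Q)\ge c_h\,T^{-2\log_2(64h)/h}.
\]
This remains true if the exact flag $Fq_t$ is revealed after each round.
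\end{theorem}

The proof is in Appendix~\ref{app:lower}. The mixed action $q_t$ encodes an observed vector $x_t$ and a hidden vector $y_t$. The target contains only non-positive numbers as soon as the pairs $(x_t,y_t)$ are \emph{monotone}, that is, $\ip{x_s-x_t}{y_s-y_t}\ge0$ for all $s,t$. We construct arbitrarily long monotone sequences in a fixed dimension, along which every action has a positive expected payoff.

\paragraph{Consequence for polytopes.}
The set $Q$ in Theorem~\ref{th:lower} has at most $T$ vertices. Therefore, for $\alpha<1/2$, no bound of order $N^{\alpha}T^{-1/2}$ can hold in all games with action-independent signals, even with logarithmic factors and game-dependent constants. In this sense, the factor $\sqrt N$ in Theorem~\ref{th:opp} is optimal.

\section{Discussion and Future Work}

Under partial monitoring, the worst-case rate of approachability is the same for all convex target sets as for polytopes. Unknown restrictions behave differently. Each polytope can be exploited at nearly the same rate, but the rate that holds for all convex restrictions at once deteriorates with the dimension.

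\paragraph{Open questions.}
We do not determine the exact uniform exponent: for the worst game with $J$ outcomes and a Lipschitz response, it lies between $\Omega(1/J)$ and $O(J^{-1/4}\ln J)$. We also make no claim of computational efficiency. The aggregation rule uses an infinite tree, and even the part needed for Theorem~\ref{th:main}, cut at resolution $1/T$, has $T^{O(d)}$ nodes.

\appendix
\section*{Outline of the Appendices}

Appendix~\ref{app:first} proves the auxiliary results of Section~\ref{sec:first}. Appendix~\ref{app:opp} proves the upper bounds of Section~\ref{sec:second}. Appendix~\ref{app:lower} proves the lower bound and can be read independently.

\section{Proofs for Section~\ref{sec:first}}\label{app:first}

\subsection{Proof of Lemma~\ref{lm:cert}}\label{app:cert}

We split the set of flags into cells that do not depend on $c$. This decomposition is classical \citep{BS92}, and was used under partial monitoring by \citet{P11b} and \citet{MPS14}. We also need the Lipschitz dependence on $c$, so we give the whole argument.

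\medskip\noindent\emph{Step 1: cells.}
Let $\cK=F\R_+^\cB$ and extend $V$ to this cone by
\[
V(c,z)=\max\{\ip{c}{y}:y\ge0,\ Fy=z\}.
\]
The constraint $Fy=z$ determines $\sum_b y_b$, and this sum equals $1$ when $z\in\cF$. Hence the extension is finite and agrees with the original function. It is concave in $z$.

For a basis $\beta$, let $\cK_\beta$ be the closed cone generated by $(f_b)_{b\in\beta}$. The maximum is attained at a basic feasible solution, so
\begin{equation}\label{eq:basic}
V(c,z)=\max\bigl\{\ip{\omega_\beta(c)}{z}:\ \beta\text{ such that }z\in\cK_\beta\bigr\}.
\end{equation}
Remove from $E$ the finitely many hyperplanes of $E$ spanned by columns of $F$. Call \emph{cells} the connected components of what remains that meet $\cK$. Cells are open in $E$, and their closures cover $\cK$. The boundary of each $\cK_\beta$ lies in the removed hyperplanes. Thus a cell is either contained in $\cK_\beta$ or disjoint from it.

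\medskip\noindent\emph{Step 2: one certificate per cell.}
Fix a cell $\Gamma$ and a point $z_0\in\Gamma$. Let $\beta$ attain the maximum in~\eqref{eq:basic} at $z_0$, and let $g=V(c,\cdot)-\ip{\omega_\beta(c)}{\cdot}$. The function $g$ is concave on $\cK$ and vanishes at $z_0$. It is non-negative on $\cl(\Gamma)\subseteq\cK_\beta$.

For any $z'\in\cK$, the point $z_0$ is a strict convex combination of $z'$ and of some point of $\Gamma$. Concavity then forces $g(z')\le0$. Hence
\begin{equation}\label{eq:super}
V(c,\cdot)\le\ip{\omega_\beta(c)}{\cdot}\ \text{ on }\cK,\qquad\text{with equality on }\cl(\Gamma).
\end{equation}
Since $\Gamma$ is open in $E$, all maximizers $\beta$ give the same vector $\omega_\beta(c)$. We denote it by $W_\Gamma(c)$.

\medskip\noindent\emph{Step 3: dependence on $c$.}
Along a segment $[c,c']$, each value $\ip{\omega_\beta(\cdot)}{z_0}$ is affine. The segment therefore splits into finitely many closed subsegments, on each of which one basis $\beta$ is a maximizer. On such a subsegment $W_\Gamma=\omega_\beta$, which is linear and $\kappa$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|$. Summing over the subsegments shows that $W_\Gamma$ is $\kappa$-Lipschitz. Clearly $W_\Gamma(0)=0$.

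For $z\in\cF$, choose a cell $\Gamma$ whose closure contains $z$, and set $W(z,\cdot)=W_\Gamma$. By~\eqref{eq:super},
\[
\ip{c}{q}\le V(c,Fq)\le\ip{W(z,c)}{Fq}=V(c,z)+\ip{W(z,c)}{Fq-z}. \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lm:agg}}\label{app:agg}

\noindent\emph{Step 1: finitely many experts.}
Consider $n$ experts whose gains at round $t$ lie in an interval of length $r_t$, unknown in advance. The AdaHedge algorithm of \citet{dR14} has regret at most
\begin{equation}\label{eq:ada}
\Bigl((4+\ln n)\sum_{t\le T}r_t^2\Bigr)^{1/2}\qquad\text{for all }T.
\end{equation}
Indeed, they show that its regret is at most $2\Delta_T$, where $\Delta_t$ is the cumulative mixability gap and the learning rate is $\eta_t=\ln n/\Delta_{t-1}$. The increment $\Delta_t-\Delta_{t-1}$ lies in $[0,r_t]$, and is at most $\eta_tr_t^2/8$ by Hoeffding's lemma. Hence $\Delta_t^2-\Delta_{t-1}^2\le(1+\frac14\ln n)\,r_t^2$, which gives~\eqref{eq:ada}.

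\medskip\noindent\emph{Step 2: a tree of tests.}
We build a tree whose leaves and infinite paths are labeled by tests. The root has two children, which start the following subtrees.

The first subtree covers $U$. Its top node has depth $0$ and center $0$. A node of depth $k$ and center $u$ has one child for each point of a $2^{-k-1}$-net of $\{u'\in U:\|u'-u\|\le2^{-k}\}$, and this point is the center of the child. The net can be chosen inside that set, with at most $5^d$ points. Along an infinite path, the centers converge to some $u\in U$, and the path is labeled $w_u$. Every $u\in U$ is such a limit. All limits below a node of depth $k$ are within $2^{1-k}$ of its center.

The second subtree has a spine of nodes $j=1,2,\dots$ The children of node $j$ are node $j+1$ and one leaf labeled $w^{(i)}$ for each $i\le\exp(4^j)$. The infinite path along the spine is labeled by the zero test.

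\medskip\noindent\emph{Step 3: the rule.}
Each internal node runs AdaHedge over its children. At round $t$, let $\ow_t^{\,v}$ be the expected label of the random path that starts at node $v$ and follows the current weights. The gain of $v$, seen as an expert of its parent, is $\ip{\ow_t^{\,v}(z_t)}{\xi_t}$. The gain of an internal node is thus the weighted average of the gains of its children. The rule outputs $\ow_t=\ow_t^{\,\mathrm{root}}$.

Along any path, the differences between cumulative gains telescope. In the first subtree, the gains along a path converge to the gain of its label, by the Lipschitz property of $u\mapsto w_u$. The regret with respect to a label is therefore at most the sum of the bounds~\eqref{eq:ada} along its path.

\medskip\noindent\emph{Step 4: summing the regrets.}
Let $S=(\sum_{t\le T}\|\xi_t\|^2)^{1/2}$. At every node we may take $r_t=2\|\xi_t\|$, so the root contributes at most $2\sqrt{4+\ln2}\,S\le5S$.

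At depth $k$ of the first subtree we may take $r_t=2^{2-k}\|\xi_t\|$. These nodes contribute at most $8\sqrt{4+d\ln5}\,S\le19\sqrt d\,S$ in total.

Node $j$ of the spine contributes at most $2\sqrt{5+4^j}\,S\le3\cdot2^jS$. The test $w^{(i)}$ is reached at the first $j\ge1$ with $4^j\ge\ln i$, and this $j$ satisfies $2^j\le2\sqrt{1+\ln i}$. The spine thus contributes at most $12\sqrt{1+\ln i}\,S$.

In both cases the total is at most $24\sqrt{\chi(w)}\,S$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

Let $\E_t$ be the conditional expectation given the first $t-1$ rounds and $q_t$. The estimates satisfy $\E_t[\hf_t\mid z_t]=Fq_t$.

\medskip\noindent\emph{Step 1: payoffs.}
The vectors $m(a_t,b_t)-m(p_t,q_t)$ are martingale increments of norm at most $2$. By the Hoeffding inequality in Hilbert spaces \citep[Theorem~3.5]{Pi94}, their sum has norm at most $\sqrt{8T\ell}$ with probability at least $1-2e^{-\ell}$. Replacing $p_t$ by $p^\star(z_t)$ moves the average by at most $\frac2T\sum_{t\le T}\gamma_t\le3\rho_T$. This proves the first inequality.

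\medskip\noindent\emph{Step 2: a pathwise bound.}
Let $\xi'_t=Fq_t-\hf_t$, so that $Fq_t-z_t=\xi_t+\xi'_t$. For the analysis only, run a second copy of the rule of Lemma~\ref{lm:agg} on the pairs $(z_t,\xi'_t)$, and call its outputs $\ow'_t$. Such a use of a regret bound to control martingales uniformly is studied by \citet{RS17}. Set
\[
G_t=\ip{\ow_t(z_t)}{\xi_t}\qquad\text{and}\qquad G'_t=\ip{\ow'_t(z_t)}{\xi'_t}.
\]
For all $w\in\cW$,
\begin{equation}\label{eq:path}
T\Cal_T(w)\le\sum_{t\le T}(G_t+G'_t)+24\sqrt{\chi(w)}\left[\Bigl(\sum_{t\le T}\|\xi_t\|^2\Bigr)^{1/2}+\Bigl(\sum_{t\le T}\|\xi'_t\|^2\Bigr)^{1/2}\right].
\end{equation}
We have $\E_tG'_t=0$. Lemma~\ref{lm:hedge}, applied with $f=Fq_t$, gives $\E_tG_t\le t^{-2}$.

\medskip\noindent\emph{Step 3: concentration.}
We always have $\Cal_T(w)\le\sqrt{2K}$, so the claim is trivial when $\ell>\rho_T^{-2}$. Assume that $\ell\le\rho_T^{-2}$, and let $\Lambda=\sqrt2\,KT\rho_T$.

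Flags and their estimates have non-negative coordinates, so $\|\xi_t\|^2$ and $\|\xi'_t\|^2$ are at most $\|\hf_t\|^2+K$. For action-independent signals, $\|\hf_t\|^2=K$. Otherwise, $\|\hf_t\|\le K/\gamma_t$ and $\E_t\|\hf_t\|^2\le K^2/\gamma_t$. In both cases, for $t\le T$,
\[
\|\xi_t\|\le\Lambda\rho_T\qquad\text{and}\qquad\E_t\|\xi_t\|^2\le\Lambda^2/T,
\]
and the same bounds hold for $\xi'_t$.

The variables $Z_t=\|\xi_t\|^2/(\Lambda\rho_T)^2$ lie in $[0,1]$, where $e^y\le1+2y$. Hence $\E\exp(\sum_tZ_t)\le\exp(2\rho_T^{-2})$. With probability at least $1-e^{-\ell}$, we get $\sum_tZ_t\le2\rho_T^{-2}+\ell$, and so $\sum_t\|\xi_t\|^2\le3\Lambda^2$.

Let $\eta=\sqrt\ell/\Lambda$. Then $|\eta G_t|\le1$, and $e^y\le1+y+y^2$ on $[-1,1]$. Hence $\E\exp(\eta\sum_tG_t)\le\exp(2\eta+\eta^2\Lambda^2)$. With probability at least $1-e^{-\ell}$, we get $\sum_tG_t\le2+2\Lambda\sqrt\ell$.

The same two bounds hold for $\xi'_t$ and $G'_t$, without the additive constant $2$. By~\eqref{eq:path}, with probability at least $1-4e^{-\ell}$,
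\[
T\Cal_T(w)\le2+4\Lambda\sqrt\ell+48\sqrt3\,\Lambda\sqrt{\chi(w)}\le KT\rho_T\bigl(120\sqrt{\chi(w)}+6\sqrt\ell\bigr)
\]
for all $w\in\cW$. The total probability of failure is at most $6e^{-\ell}=\delta$. \hfill$\square$

\section{Proofs of Theorem~\ref{th:opp} and Corollary~\ref{cor:opp}}\label{app:opp}

\begin{proof}[Proof of Theorem~\ref{th:opp}]
We work on the event of Proposition~\ref{prop:cal}.

\medskip\noindent\emph{Step 1: a penalized support function.}
For $u\in U$, let
\[
\Psi_\lambda(Q,u)=\sup_{z\in\cF,\ q\in Q}\Bigl\{\ip{u}{m(p^\star(z),q)}-\lambda\|Fq-z\|\Bigr\}.
\]
Pairs with $\|Fq-z\|>2/\lambda$ contribute less than $-1$, and the support function of a non-empty subset of $U$ is at least $-1$ at $u$. Hence
\begin{equation}\label{eq:psi}
\Psi_\lambda(Q,u)\le\sigma_{\cC_Q^{2/\lambda}}(u).
\end{equation}
If $p^\star$ is $\lambda$-Lipschitz, the term in braces is at most $\ip{u}{m(p^\star(Fq),q)}$. In that case, \eqref{eq:psi} holds with $\cC_Q$ in place of $\cC_Q^{2/\lambda}$.

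The function $\Psi_\lambda$ is $1$-Lipschitz in $u$. The terms in braces, here and in~\eqref{eq:opptest}, are Lipschitz in $q$ for the $\ell_1$ norm, with constant $1+\lambda\sqrt K\le2\lambda K$.

\medskip\noindent\emph{Step 2: one test.}
By the minimax theorem, the value of the problem in~\eqref{eq:opptest} equals
\[
\max_{q\in P}\Bigl\{\ip{u}{m(p^\star(z),q)}-\lambda\|Fq-z\|\Bigr\}\le\Psi_\lambda(P,u).
\]
Thus, for all $z\in\cF$ and all $q\in\Delta(\cB)$,
\[
\ip{u}{m(p^\star(z),q)}\le\Psi_\lambda(P,u)+\lambda\ip{w_{P,u,\lambda}(z)}{Fq-z}+2\lambda K\dist_1(q,P).
\]

\medskip\noindent\emph{Step 3: rounding.}
Fix $Q$ and $u$. Round the vertices of $Q$ to distributions whose coordinates are multiples of $1/T$. Their convex hull $P$ is within Hausdorff distance $\tau=\min\{2,J/T\}\le\sqrt{2J/T}$ of $Q$ in $\ell_1$. Round the coordinates of $u$ towards zero to multiples of $1/T$. This gives $u'\in U$ with $\|u-u'\|\le\sqrt d/T$.

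Average the inequality of Step~2 for $(P,u',\lambda)$ over the rounds, and use the Lipschitz properties of Step~1:
\[
\ip{u}{\tm_T}-\Psi_\lambda(Q,u)\le\lambda\Cal_T(w_{P,u',\lambda})+\frac{2\lambda K}{T}\sum_{t=1}^T\dist_1(q_t,Q)+4\lambda K\tau+\frac{2\sqrt d}{T}.
\]
Bound the calibration error by Proposition~\ref{prop:cal} and by~\eqref{eq:index} with $n=T$. The resulting bound does not depend on $u$. We conclude by~\eqref{eq:psi}, \eqref{eq:dist} and the bound on $\|\om_T-\tm_T\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opp}]
For $\varepsilon\in(0,1]$, let $P\subseteq Q$ be the convex hull of an $\varepsilon$-net of $Q$ in $\ell_1$ with $N\le(3/\varepsilon)^J$ points. Then $\cC_P^\eta\subseteq\cC_Q^\eta$ for all $\eta$, and $\dist_1(\cdot,P)\le\dist_1(\cdot,Q)+\varepsilon$.

For (a), apply Theorem~\ref{th:opp} to $P$ with $\delta=(T+1)^{-2}$. By the Borel--Cantelli lemma, almost surely,
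\[
\limsup_{T\to\infty}\dist\bigl(\om_T,\cC_Q^{2/\lambda}\bigr)\le c_1\lambda K\varepsilon\qquad\text{for all }\lambda\ge1.
\]
Let $\varepsilon$ tend to $0$ along a sequence. Every limit point of the bounded sequence $(\om_T)$ then lies in all the closed sets $\cC_Q^{2/\lambda}$, and hence in $\cC_Q$.

For (b), take $\varepsilon=\rho_T^{2/(J+2)}$, so that $\sqrt N\rho_T\le3^{J/2}\varepsilon$. Apply the Lipschitz case of Theorem~\ref{th:opp} to $P$ and integrate the tail.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $k=12h^4+1$ and $M=2k+1$.

\medskip\noindent\emph{Step 1: the game.}
Let $\cA=[k]\times\{-1,1\}$ and $\cB=[M]\times\{-1,1\}$. The signal reveals the outcome $(j,\tau)$ if $j\le k$, and is blank otherwise. The payoffs are
\[
m\bigl((j,\sigma),(k+j,\tau)\bigr)=\sigma\tau,\qquad m\bigl((j,\sigma),(M,\tau)\bigr)=\tau,
\]
and zero in all other cases.

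For $\zeta=(x,y,r)\in[-1,1]^k\times[-1,1]^k\times[-1,1]$, let $q[\zeta]$ give probability $(1+\tau\zeta_j)/(2M)$ to the outcome $(j,\tau)$. This map is affine, the flag of $q[x,y,r]$ depends only on $x$, and
\begin{equation}\label{eq:pay}
m\bigl((j,\sigma),q[x,y,r]\bigr)=(\sigma y_j+r)/M .
\end{equation}

Given a flag $z$, let $x_j(z)$ be $M$ times the difference between the probabilities of the signals $(j,1)$ and $(j,-1)$, clipped to $[-1,1]$. Let $p^\star(z)$ give probability $(1+\sigma x_j(z))/(2k)$ to the action $(j,\sigma)$. This response is Lipschitz, and it satisfies~\eqref{eq:response} for $\cC=[-1,1]$. For $q=q[x,y,r]$,
\[
m\bigl(p^\star(Fq),q\bigr)=\bigl(\ip{x}{y}/k+r\bigr)/M .
\]

We will take $q_t=q\bigl[x_t,y_t,-\ip{x_t}{y_t}/k\bigr]$. A convex combination $q=\sum_t\pi_tq_t$ then satisfies
\begin{equation}\label{eq:mono}
m\bigl(p^\star(Fq),q\bigr)=-\frac1{2kM}\sum_{s,t}\pi_s\pi_t\ip{x_s-x_t}{y_s-y_t}.
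\end{equation}
Hence $\cC_Q\subseteq(-\infty,0]$ whenever the pairs $(x_t,y_t)$ are monotone.

\medskip\noindent\emph{Step 2: a strictly monotone block of length $2^h$.}
Split $\R^{k-1}$ into $h$ groups of $n=12h^3$ coordinates, numbered $0,\dots,h-1$. To each binary word $\alpha$ of length less than $h$, assign a unit vector $e_\alpha$ supported on group $|\alpha|$, with entries $\pm n^{-1/2}$ there. We require that
\[
|\ip{e_\alpha}{e_{\alpha'}}|\le1/(2h)\qquad\text{for all }\alpha\ne\alpha'.
\]
Such vectors exist: by Hoeffding's inequality, random entries fail with probability at most $4^he^{-n/(8h^2)}=4^he^{-3h/2}<1$. We fix them.

Draw independent uniform signs $\epsilon_\alpha$. Write $\preceq$ for the prefix relation, and order $\{0,1\}^h$ lexicographically. For $i\in\{0,1\}^h$, let
\[
X_i=\frac1{\sqrt h}\sum_{\alpha:\ \alpha1\preceq i}\epsilon_\alpha e_\alpha,
\qquad
Y_i=-\frac1{\sqrt h}\sum_{\alpha:\ \alpha0\preceq i}\epsilon_\alpha e_\alpha .
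\]
These vectors have norm at most $1$ and coordinates in $[-\frac12,\frac12]$. They have two further properties.

First, a sign that appears in $Y_i$ appears in $X_j$ only if $j>i$. Indeed, $\alpha0\preceq i$ and $\alpha1\preceq j$ imply $j>i$.

Second, for $i\ne j$,
\begin{equation}\label{eq:block}
\ip{X_i-X_j}{Y_i-Y_j}\ge\frac1{2h}.
\end{equation}
To see this, note that $X_i$ and $Y_i$ use disjoint groups, so the left-hand side equals $-\ip{X_i}{Y_j}-\ip{X_j}{Y_i}$. A position where $i$ and $j$ have the same bit contributes nothing. The first position where they differ contributes $1/h$, since they share the same prefix $\alpha$ there. Each later position contributes at least $-1/(2h^2)$, since the prefixes are distinct. This proves~\eqref{eq:block}.

\medskip\noindent\emph{Step 3: nesting the blocks in the same coordinates.}
Let $\theta=1/(64h)$ and $L=\lfloor(\log_2T)/h\rfloor+1$. Identify the rounds with the first $T$ tuples $(i_1,\dots,i_L)$ of words of length $h$, in lexicographic order. For each prefix $(i_1,\dots,i_{l-1})$, take a copy of the block of Step~2 with its own independent signs. For $t=(i_1,\dots,i_L)$, set
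\[
x'_t=\sum_{l=1}^L\theta^{l-1}X^{(i_1,\dots,i_{l-1})}_{i_l},
\qquad
y'_t=\sum_{l=1}^L\theta^{l-1}Y^{(i_1,\dots,i_{l-1})}_{i_l}.
\]
All coordinates lie in $[-1,1]$. By the first property of Step~2, no sign that appears in $y'_t$ appears in $x'_1,\dots,x'_t$. Therefore
\begin{equation}\label{eq:center}
\E\bigl[y'_t\mid x'_1,\dots,x'_t\bigr]=0 .
\end{equation}

Suppose that two rounds $s\ne t$ first differ at position $l$, where they have the words $i$ and $j$. Using the block of their common prefix,
\[
x'_s-x'_t=\theta^{l-1}(X_i-X_j+R),\qquad y'_s-y'_t=\theta^{l-1}(Y_i-Y_j+R'),
\]
where $\|R\|,\|R'\|\le2\theta/(1-\theta)\le3\theta$. By~\eqref{eq:block},
\begin{equation}\label{eq:margin}
\ip{x'_s-x'_t}{y'_s-y'_t}\ge\theta^{2l-2}\Bigl(\frac1{2h}-12\theta-9\theta^2\Bigr)\ge\frac{\theta^{2L-2}}{4h}\ge4\theta^{2L}.
\end{equation}

\medskip\noindent\emph{Step 4: using the margin.}
Draw further independent uniform signs $\upsilon_1,\dots,\upsilon_T$, and append a last coordinate:
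\[
x_t=(x'_t,\ \upsilon_t),\qquad y_t=(y'_t,\ -\theta^{2L}\upsilon_t).
\]
This lowers each inner product in~\eqref{eq:margin} by at most $4\theta^{2L}$. The pairs $(x_t,y_t)$ are thus monotone for every choice of signs. By~\eqref{eq:mono}, we always have $\dist(\om_T,\cC_Q)\ge\om_T$.

On the other hand, \eqref{eq:center} gives
\[
\E\bigl[y_t\mid x_1,\dots,x_{t-1}\bigr]=0\qquad\text{and}\qquad\E\ip{x_t}{y_t}=-\theta^{2L}.
\]
The past flags, and the laws of the past signals, depend only on $x_1,\dots,x_{t-1}$. Given these vectors, the action $a_t$ is therefore independent of $y_t$. By~\eqref{eq:pay}, $\E\,m(a_t,b_t)=\theta^{2L}/(kM)$ at every round, whatever the strategy.

These expectations include the draw of the signs. Hence some fixed choice of signs gives
\[
\E\dist(\om_T,\cC_Q)\ge\frac{\theta^{2L}}{kM}\ge\frac{\theta^2}{kM}\,T^{-2\log_2(64h)/h}. \tag*{$\square$}
\]

\end{document}
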